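# Classes versus Orderings: The Worst Case of the Equivalence Class Method for Asymmetric Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric Shapley Values (ASV) average the contribution of a feature over the topological orderings of a causal graph. Companeetz, Cifuentes and Abriola compute them by grouping the orderings into equivalence classes, and report large savings in experiments. We determine how large a saving can be guaranteed on arbitrary DAGs. If a DAG has $n$ nodes, $t$ orderings and an average of $2^{\kappa-1}$ classes per feature, then $\Gamma(\kappa+1)\le t\le\kappa^n$. In particular, a graph with at most $k!$ orderings has on average at most $2^{k-1}$ classes per feature, and this bound is attained for every $k$. On every causal graph, the method uses the fewest possible evaluations among deterministic exact algorithms that see the model only through the characteristic function. For graphs with at most $k!$ orderings and $k<n\le 2^k/k^{10}$ nodes, the worst-case number of evaluations such algorithms need to score all features is $(1+o(1))2^k$. Rooted trees already require this many.

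## Clases versus ordenamientos: el peor caso del método de clases de equivalencia para los Shapley Values Asimétricos

**Resumen.** Los ASV promedian la contribución de un atributo sobre los ordenamientos topológicos de un grafo causal. Determinamos qué ahorro puede garantizarse al agrupar estos ordenamientos en clases de equivalencia. Si un DAG tiene $n$ nodos, $t$ ordenamientos y un promedio de $2^{\kappa-1}$ clases por atributo, entonces $\Gamma(\kappa+1)\le t\le\kappa^n$. En particular, con a lo sumo $k!$ ordenamientos hay en promedio a lo sumo $2^{k-1}$ clases, y la cota se alcanza. El método minimiza el número de evaluaciones entre los algoritmos exactos y determinísticos que acceden al modelo sólo mediante la función característica. Con a lo sumo $k!$ ordenamientos y $k<n\le 2^k/k^{10}$, calcular así todos los ASV requiere $(1+o(1))2^k$ evaluaciones en el peor caso, incluso en árboles enraizados.

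## 1 Introduction

Feature attribution methods explain a prediction by dividing it among the input variables. The best known is SHAP (Lundberg & Lee, 2017), which reveals the features in a random order and records the effect of each one on the expected prediction. The Asymmetric Shapley Values (ASV) of Frye et al. (2019) allow only the orders in which causes precede their effects. For cooperative games, the same average was introduced by Faigle and Kern (1992), who also showed that its exact computation needs exponentially many operations in general.

Companeetz et al. (2026) proposed to compute the ASV of a feature $x$ by merging the orderings that place the same set before $x$. Related groupings were used by van de Wiel et al. (2026) for ASV and by Witter et al. (2026) for do-Shapley values. Companeetz et al. bound the number of classes by $h^l+1$ for rooted trees of depth $h$ with $l$ leaves. Their evidence that classes are much fewer than orderings is experimental: their version of the *Child* network has $7.41\times10^{11}$ orderings and about $2003$ classes per feature. They caution that the classes may proliferate in large or dense DAGs. This leaves two questions. How small can the saving be on a general DAG? And could a better grouping save more?

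The first question concerns two basic counts of a partial order: its linear extensions and its antichains. Many bounds on the former are known; see Bochkov and Petrov (2021) and the survey of Chan and Pak (2023). The classical one is $w!\le t\le w^n$, for an order of width $w$ with $n$ elements and $t$ linear extensions. The inequality of Blichfeldt (1921), applied to the chain polytope of Stanley (1986), gives at most $t+n$ antichains.

Elementary estimates go further. If $t\le k!$, partitioning the elements by height shows that a longest chain misses at most $\log_2 t\le k\log_2k$ of them. By Dilworth's theorem these split into at most $k$ chains, so there are at most $(n+1)(1+\log_2k)^k$ antichains. To our knowledge, no sharp bound of this kind was known.

In this paper we obtain sharp bounds. With at most $k!$ orderings, there are at most $\frac{n+1}{k+1}2^k$ antichains and on average at most $2^{k-1}$ classes per feature. Both bounds are attained for every $k$. We then show that the dependence on $n$ in the first bound can be made additive. This identifies the worst case asymptotically for all $n$ up to nearly $2^k$. Finally, a short argument answers the second question negatively, on every graph, for exact algorithms that treat the characteristic function as a black box.

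## 2 Definitions

Let $X$ be a set of $n\ge1$ features. Fix a distribution on the entities $\{0,1\}^X$, a classifier $M:\{0,1\}^X\to\{0,1\}$ and an entity $e$ of positive probability. The *characteristic function* $\nu_{M,e}(S)$ is the expectation of $M$ conditioned on agreeing with $e$ on $S\subseteq X$. We write $\log$ for the logarithm in base 2.

A *causal graph* is a DAG $C$ on $X$. Let $t(C)$ be the number of its topological orderings, and let $\pi_{<x}$ be the set of features that the ordering $\pi$ places before $x$.

**Definition 1 (Companeetz et al., 2026).** Two topological orderings are *equivalent for $x$* if they have the same set $\pi_{<x}$. The set of classes is denoted by $\Lambda^x_C$.

In these terms the ASV of $x$ is
$$\phi^{ASV}_{M,e}(x)=\frac1{t(C)}\sum_{[\pi]\in\Lambda^x_C}|[\pi]|\,\big[\nu_{M,e}(\pi_{<x}\cup\{x\})-\nu_{M,e}(\pi_{<x})\big].\tag{1}$$
The statistic reported by Companeetz et al. is the average $\bar\Lambda_C=\frac1n\sum_x|\Lambda^x_C|$.

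Reachability in $C$ is a partial order. A *chain* is a set of pairwise comparable nodes. An *antichain* is a possibly empty set of pairwise incomparable nodes. A *prefix* is a set closed under taking ancestors, or equivalently an initial segment of a topological ordering. We denote the number of prefixes by $p(C)$.

Taking maximal elements is a bijection from prefixes to antichains. The sets $\pi_{<x}\cup\{x\}$ are exactly the prefixes in which $x$ is maximal. Hence $|\Lambda^x_C|$ equals the number $\lambda_x$ of antichains containing $x$, and
$$n\bar\Lambda_C=\sum_{A\text{ antichain}}|A|.\tag{2}$$

A subset $Y\subseteq X$ always carries the inherited order, so two nodes stay comparable when the path joining them leaves $Y$. We write $t(Y)$ and $p(Y)$ for its numbers of orderings and antichains, with $t(\emptyset)=p(\emptyset)=1$. We abbreviate $Y\setminus\{x\}$ as $Y-x$.

**Definition 2.** A *black-box algorithm* knows $C$, the distribution and $e$, but obtains information on $M$ only through exact evaluations of $\nu_{M,e}$ on sets of its choice.

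## 3 Theoretical Results

All proofs are given in the Appendix.

### 3.1 Optimality of the equivalence classes

We first check that classes and prefixes are the right things to count.

**Proposition 1.** *Let $C$ be any causal graph. The least worst-case number of evaluations made by a deterministic exact black-box algorithm is $2|\Lambda^x_C|$ for the ASV of $x$, and $p(C)$ for the ASV of all features. The lower bounds hold already under the uniform distribution. A randomized algorithm that is exact with probability at least $2/3$ needs at least a third as many evaluations in expectation.*

The upper bounds come from Eq. (1). Its coefficients can be found with $p(C)\,n^{O(1)}$ operations by the known dynamic program over prefixes (De Loof et al., 2006). The uniform distribution factorizes over every DAG, so the lower bounds also apply when the causal graph must be the Bayesian network of the data. They say nothing about approximation, or about algorithms that inspect the model.

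### 3.2 Equivalence classes vs. topological orders

Our main tool compares what deleting a node does to the two counts. For $x\in X$ put
$$s_x=\frac{\lambda_x}{p(X-x)}=\frac{p(X)}{p(X-x)}-1,\qquad \sigma_x=\frac{t(X)}{t(X-x)}.$$
Removing $x$ from the antichains that contain it is injective, so $0<s_x\le1$. Each ordering of $X-x$ extends to $X$ in at least one and at most $n$ ways, so $1\le\sigma_x\le n$.

**Lemma 1.** *Every partial order on $n\ge1$ elements satisfies $\sum_{x}s_x/\sigma_x\le1$. In particular, some $x$ has $s_x\le\sigma_x/n$.*

For the node given by the lemma, doubling the number of prefixes multiplies the number of orderings by $n$. The lemma builds on the inequality $\sum_{x\in A}t(X-x)\le t(X)$ for antichains $A$ (Edelman et al., 1989; Sidorenko, 1991). Our addition is that the vector $(s_x)$ can play the role of an antichain.

**Theorem 1.** *Let $k\ge1$ be an integer. Every causal graph with $n$ nodes and at most $k!$ topological orderings satisfies*
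$$p(C)\le\frac{n+1}{k+1}\,2^k.$$
*Equality holds for the graph with $k$ nodes and no edges.*

The average number of classes admits a bound in which $n$ does not appear at all.

**Theorem 2.** *Let $C$ be any causal graph with $n$ nodes, and put $\kappa=1+\log\bar\Lambda_C$. Then*
$$\Gamma(\kappa+1)\le t(C)\le\kappa^n.$$
*The first inequality is an equality exactly when $C$ has no edges or $t(C)=1$. In particular, for every integer $k\ge1$, if $t(C)\le k!$ then $\bar\Lambda_C\le2^{k-1}$.*

Thus $\kappa$ obeys the classical inequalities for the width, although it can be much larger than the width. For example, two disjoint paths of equal length have width 2 and $\kappa>\log n$.

The first inequality gives the saving that the method always achieves. The second limits the saving it can ever achieve, since it says that $\bar\Lambda_C\ge 2^{\,t(C)^{1/n}-1}$.

### 3.3 The worst case for a given number of features

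The extremal graph above has only $k$ nodes. Theorem 1 leaves open whether a larger graph with as many orderings can be about $n/k$ times more expensive. This does not happen until $n$ is close to $2^k$.

**Theorem 3.** *There is an absolute constant $K$ such that, for all integers $n,k\ge2$, every causal graph with $n$ nodes and at most $k!$ topological orderings satisfies*
$$p(C)\le\Big(1+\frac K{\log k}\Big)2^k+Kn\log^9n.$$

The matching example is the *broom*: a directed path on $n-k$ nodes whose last node has $k$ leaf children. It is a rooted tree with $k!$ orderings and $2^k+n-k$ prefixes.

**Corollary 1.** *Let $k\to\infty$ and $k<n\le2^k/k^{10}$. Among causal graphs with $n$ nodes and at most $k!$ topological orderings:*

1. *the maximum number of evaluations needed to compute all ASV with a deterministic exact black-box algorithm is $(1+o(1))2^k$;*
2. *the maximum of $\bar\Lambda_C$ is $(1+o(1))\,k2^{k-1}/n$.*

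*Both statements remain true when the maximum is restricted to rooted directed trees.*

The least $k$ with $k!\ge t$ is $(1+o(1))\log t/\log\log t$. Hence all ASV on a DAG with $t$ orderings can be computed with
$$t^{(1+o(1))/\log\log t}+O(n\log^9n)$$
evaluations, where $o(1)$ refers to $t\to\infty$. Naive Bayes graphs show that the constant 1 in the exponent cannot be lowered for exact black-box algorithms.

## 4 Examples

The following values are obtained by listing the antichains.

| Causal graph | $t(C)$ | $p(C)$ | $\bar\Lambda_C$ |
|---|---|---|---|
| $k$ nodes, no edges | $k!$ | $2^k$ | $2^{k-1}$ |
| Naive Bayes with $k$ leaves | $k!$ | $2^k+1$ | $\frac{k2^{k-1}+1}{k+1}$ |
| Broom with $k$ leaves | $k!$ | $2^k+n-k$ | $\frac{k2^{k-1}+n-k}{n}$ |
| Layers of size $k$, each fully joined to the next | $(k!)^{n/k}$ | $1+\frac nk(2^k-1)$ | $2^{k-1}$ |

The second row shows that Naive Bayes graphs come within a factor $1+1/k$ of the bound $2^{k-1}$. The last row has $\kappa=k$ and $t(C)\ge(k/3)^n$, so the base in $t(C)\le\kappa^n$ is correct up to a constant factor.

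Two further limits come from a path on $n-j$ nodes together with $j$ isolated nodes. This graph has $n!/(n-j)!\le n^j$ orderings and $2^j(n-j+1)$ prefixes.

- For $j=1$, the isolated node has as many classes as there are orderings. The average in Theorem 2 therefore cannot be replaced by a maximum.
- For large $k$, take $n=2^k$ and $j=\lfloor\log(k/3)\rfloor$. There are at most $k!$ orderings and $\Omega(n\log n)$ prefixes. The last term of Theorem 3 therefore cannot be $o(n\log n)$.

Finally, the number of orderings reported for *Child* is below $15!$. From this fact alone, Theorem 2 guarantees an average of at most $16384$ classes, against the observed $2003$.

## 5 Conclusions and open questions

The gap between classes and orderings observed by Companeetz et al. holds, on average over the features, for every DAG with many orderings. We found its exact worst case when the bound on the orderings is a factorial. In the range of Corollary 1, general DAGs are asymptotically no worse than rooted trees under the same bounds on nodes and orderings. An exact deterministic method with fewer evaluations must use information on the model beyond its characteristic function.

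Three questions remain. The best power of $\log n$ in Theorem 3 lies between 1 and 9. The best constant factor in the base of $t(C)\le\kappa^n$, for large $\kappa$, is not determined. It would also be interesting to find the exact maximum of $\bar\Lambda_C$ between consecutive factorials, which Theorem 2 gives within a factor 2.

## A Appendix

We use two published results.

**Fact A (Stanley, 1986).** For a partial order on an $n$-element set $X$, the *chain polytope*
$$\mathcal K(X)=\Big\{f\in\mathbb R_{\ge0}^X:\ \sum_{x\in Z}f_x\le1\text{ for every chain }Z\Big\}$$
has volume $t(X)/n!$.

**Fact B (edge-isoperimetric inequality; see Hart, 1976).** Any $N$ vertices of a hypercube span at most $\frac12N\log N$ edges. In particular, if a family of $N$ sets is closed under taking subsets, the sizes of its members sum to at most $\frac12N\log N$.

### Proof of Proposition 1

Eq. (1) evaluates $\nu_{M,e}$ on $2|\Lambda^x_C|$ distinct sets, each with a nonzero coefficient. As $x$ varies, these sets are exactly the prefixes. This gives the upper bounds.

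For the lower bounds, take the uniform distribution and the all-ones entity $e$. Identify an entity with the set $Z$ of its ones, and let $M(Z)=|Z|\bmod2$. For $S\subseteq X$, obtain a classifier $M_S$ from $M$ by flipping the output on every $Z\subseteq S$. On those entities $M_S(Z)-M(Z)=(-1)^{|Z|}$. Hence, for every $U\subseteq X$,
$$\nu_{M_S,e}(U)-\nu_{M,e}(U)=2^{|U|-n}\sum_{U\subseteq Z\subseteq S}(-1)^{|Z|},$$
which is nonzero exactly when $U=S$.

If $S$ occurs in Eq. (1) for $x$, then $M$ and $M_S$ give different scores to $x$, and only the evaluation at $S$ distinguishes them. A deterministic algorithm run on $M$ must therefore evaluate every such $S$.

For a randomized algorithm, the output distributions on $M$ and $M_S$ have total variation distance at least $1/3$. With the same random bits, the two runs coincide unless $S$ is evaluated. So the run on $M$ evaluates $S$ with probability at least $1/3$, and we sum over $S$. ∎

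### Proof of Lemma 1

We first show that $s=(s_x)$ belongs to $\mathcal K(X)$. Let $Z$ be a nonempty chain. An antichain meets $Z$ at most once, so
$$p(X)=p(X\setminus Z)+\sum_{y\in Z}\lambda_y.$$
For $x\in Z$, removing $x$ maps the antichains containing $x$ injectively to antichains of $X\setminus Z$. Thus $\lambda_x\le p(X\setminus Z)$, and
$$p(X-x)=p(X)-\lambda_x\ge\sum_{y\in Z}\lambda_y.$$
It follows that $s_x\le\lambda_x/\sum_{y\in Z}\lambda_y$, and therefore $\sum_{x\in Z}s_x\le1$.

We now use a pyramid argument of Meyer (1986). The facet $f_x=0$ of $\mathcal K(X)$ is $\mathcal K(X-x)$. By Fact A, the pyramid over this facet with apex $s$ has volume
$$\frac{s_x}{n}\cdot\frac{t(X-x)}{(n-1)!}.$$
The $n$ pyramids join one point of a convex polytope to distinct facets. They therefore lie in the polytope and have disjoint interiors. Comparing volumes gives $\sum_xs_x\,t(X-x)\le t(X)$. ∎

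### Proof of Theorem 1

Define $c:[1,\infty)\to\mathbb R$ by $c(j!)=2^j/(j+1)$ for integers $j\ge1$, and by linear interpolation in between. Its slope on $[j!,(j+1)!]$ is $2^j/(j+2)!$. So $c$ is increasing and concave, and
$$c(\tau\,j!)=c(j!)\Big(1+\frac{\tau-1}{j+2}\Big)\qquad\text{for }1\le\tau\le j+1.\tag{3}$$
We prove, by induction on $n$, the stronger statement
$$p(X)\le(n+1)\,c(t(X)).\tag{4}$$

For $n=1$ both sides equal 2. For $n\ge2$, take $x$ from Lemma 1 and write $t'=t(X-x)$ and $\sigma=\sigma_x$. By the induction hypothesis,
$$p(X)=(1+s_x)\,p(X-x)\le(1+\sigma/n)\,n\,c(t')=(n+\sigma)\,c(t').$$
It suffices to show that
$$(n+\sigma)\,c(t')\le(n+1)\,c(\sigma t')$$
for all real $\sigma\in[1,n]$ and $t'\in[1,(n-1)!]$.

The left side is affine in $\sigma$ and the right side is concave. They agree at $\sigma=1$, so we only need the case $\sigma=n$. Between consecutive factorials, the left side is also affine in $t'$ and the right side is concave. So we may assume that $t'=(j-1)!$ with $2\le j\le n$.

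Put $\tau=n/j$. After division by $n+1$, the required inequality becomes
$$c(j!)\Big(1+\frac{\tau-1}{n+1}\Big)\le c(\tau\,j!).$$

- If $\tau=1$, it is an equality.
- If $1<\tau\le j+1$, then $n+1\ge j+2$, and it follows from Eq. (3).
- If $\tau>j+1$, then $\frac{\tau-1}{n+1}<\frac1j\le\frac j{j+2}$. By Eq. (3), the left side is at most $c((j+1)!)\le c(\tau\,j!)$.

This proves Eq. (4). The theorem follows because $c$ is increasing. ∎

### Proof of Theorem 2

*The upper bound.* This is a standard weighting argument (compare Kahn & Kim, 1995). Put $\kappa_x=1+\log\lambda_x$. If an antichain $A$ contains $x$, then $\lambda_x\ge2^{|A|-1}$, so $\kappa_x\ge|A|$. Thus $\sum_{x\in A}1/\kappa_x\le1$ for every antichain $A$.

Keep these weights fixed. The minimal elements of a nonempty $Y\subseteq X$ form an antichain, so induction on $|Y|$ gives
$$t(Y)=\sum_{x\text{ minimal in }Y}t(Y-x)\le\Big(\prod_{y\in Y}\kappa_y\Big)\sum_{x\text{ minimal in }Y}\frac1{\kappa_x}\le\prod_{y\in Y}\kappa_y.$$
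By the AM–GM inequality and the concavity of the logarithm, $t(X)\le(\frac1n\sum_x\kappa_x)^n\le\kappa^n$.

*Auxiliary functions.* For $u\ge0$ let
$$F(u)=\exp\int_0^u\ln\lceil z\rceil\,dz.$$
Thus $F(j+\theta)=j!\,(j+1)^\theta$ for integers $j\ge0$ and $\theta\in[0,1]$, and $F$ is an increasing bijection of $[1,\infty)$. The log-convexity of $\Gamma$ and the weighted AM–GM inequality give, respectively,
$$\Gamma(u+1)\le F(u),\qquad F(u+1)\le(u+1)F(u).\tag{5}$$

Define $G$ on $[1,\infty)$ by $G(F(u))=2^{u-1}$ for $u\ge1$. On $[j!,(j+1)!]$, the value $G(t)$ is a constant times $t^{1/\log(j+1)}$. These exponents are at most 1 and decrease with $j$. Since $G$ is continuous, it is increasing and concave.

We also need
$$c(F(u))\le g(u):=\frac{2^u}{u+1}\qquad\text{for }u=1\text{ and for }u\ge2.\tag{6}$$
Both sides agree at integers, and $c$ is affine between factorials. So it suffices to show that $g$ is a concave function of $t=F(u)$ for $u\in[j,j+1]$ and $j\ge2$. By the chain rule, this means $g''\le g'\ln(j+1)$. Put $y=1/(u+1)\le1/3$ and $z=\ln2-y$, so that $z\ge y$. Then $g'=zg>0$ and
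$$g''=(z^2+y^2)\,g\le z(z+y)\,g=g'\ln2,$$
which proves Eq. (6).

*The induction.* Let $E(X)$ be the sum of the sizes of the antichains of $X$. We claim that
$$E(X)\le n\,G(t(X)).\tag{7}$$
By Eq. (2), this says that $F(\kappa)\le t(X)$, and then Eq. (5) gives the lower bound of the theorem.

For $n=1$ both sides of Eq. (7) equal 1. For $n\ge2$, take $x$ from Lemma 1 and put
$$\sigma=\sigma_x,\qquad t'=t(X-x)=F(u),\qquad v=u+1,\qquad b=2^u/v,$$
with $u\ge1$. Since $t'$ is an integer, $u=1$ or $u\ge2$. Since $t'\le(n-1)!$, we have $2\le v\le n$. Eqs. (4) and (6) give $b\ge c(t')\ge1$ and
$$\lambda_x=s_x\,p(X-x)\le\frac\sigma n\cdot n\,c(t')\le\sigma b.$$

The sets $A-x$, for antichains $A$ containing $x$, form a family closed under subsets. By Fact B, the sizes of the antichains containing $x$ sum to at most $\psi(\lambda_x)$, where $\psi(z)=z(1+\frac12\log z)$. This function is increasing and strictly convex for $z\ge1$. By the induction hypothesis, it now suffices to prove
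$$\psi(\sigma b)+(n-1)2^{u-1}\le n\,G(\sigma t')\qquad\text{for }\sigma\in[1,n].\tag{8}$$
The left side is strictly convex in $\sigma$ and the right side is concave, so we check the two endpoints.

*The endpoint $\sigma=1$.* Since $v\ge2$,
$$\psi(b)=2^{u-1}\,\frac{v+1-\log v}{v}\le2^{u-1}.$$
This is Eq. (8). Equality requires $v=2$, that is, $t'=1$.

*The endpoint $\sigma=n$.* Put $\tau=n/v\ge1$, and define $d\ge0$ by $F(v+d)=\tau F(v)$. By Eq. (5), $nt'=\tau vF(u)\ge F(v+d)$. After division by $n2^{u-1}$, the right side of Eq. (8) is therefore at least $2^{1+d}$. The left side becomes
$$\frac{v+1+\log\tau}{v}+1-\frac1n=2+\frac{1-1/\tau+\log\tau}{v}.$$

The definition of $F$ gives $\ln\tau\le d\ln(v+1+d)$. For $v\ge2$ we have
$$\frac{\ln(v+1+d)}v\le\frac{\ln(v+1)}v+\frac d{v(v+1)}\le\frac{\ln3}2+\frac d6.$$
Using $1-1/\tau\le\ln\tau$, we obtain
$$\frac{1-1/\tau+\log\tau}{v}\le\Big(1+\frac1{\ln2}\Big)\,d\,\Big(\frac{\ln3}2+\frac d6\Big)\le1.35\,d+0.41\,d^2.$$
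On the other hand,
$$2^{1+d}-2\ge2d\ln2+d^2\ln^22\ge1.38\,d+0.48\,d^2.$$
This proves Eq. (8), and hence Eq. (7). Equality at this endpoint requires $d=0$, that is, $v=n$ and $t'=(n-1)!$.

*Equality.* Suppose that $t(X)=\Gamma(\kappa+1)$ and $n\ge2$. Then Eqs. (7) and (8) are equalities, and strict convexity forces $\sigma\in\{1,n\}$. By the two endpoint cases, $t(X)=1$ or $t(X)=n!$. The latter means that $C$ has no edges. Conversely, these two situations give $\kappa=1$ and $\kappa=n$, respectively, and equality holds in both. ∎

### Proof of Theorem 3

The proof needs a second, elementary estimate, valid for every node of every partial order on $n$ elements:
$$\ln\sigma_x\ge\frac{\log\lambda_x}{n}.\tag{9}$$
To see it, let $d$ be the number of nodes incomparable with $x$, so that $\lambda_x\le2^d$. Take any point of $\mathcal K(X-x)$ and any $z\in[0,1]$. Multiply by $1-z$ the coordinates of the $n-1-d$ nodes comparable with $x$, and set $f_x=z$. The result lies in $\mathcal K(X)$. By Fact A,
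$$\frac{t(X)}{n!}\ge\frac{t(X-x)}{(n-1)!}\int_0^1(1-z)^{n-1-d}\,dz.$$
Thus $\sigma_x\ge n/(n-d)\ge\exp(d/n)$, which gives Eq. (9).

*Reduction to a claim.* Write $p=p(X)$, $t=t(X)$ and $a=\log p$. All implicit constants below are absolute. We claim that
$$p\ge(n+1)a^9\quad\Longrightarrow\quad\ln t\ge\ln F(a)-O(1).\tag{10}$$

This implies the theorem. If the hypothesis of Eq. (10) fails, then $p=O(n^2)$, so $a=O(\log n)$ and $p=O(n\log^9n)$. If it holds and $a>k$, then
$$k!\,(k+1)^{a-k}\le F(a)=O(k!).$$
So $a\le k+O(1/\log k)$, and $p\le(1+O(1/\log k))2^k$.

*The deletion sequence.* Apply Lemma 1 repeatedly to obtain $X=X_n\supset X_{n-1}\supset\dots\supset X_0=\emptyset$, with $|X_m|=m$. Put
$$p_m=p(X_m),\qquad a_m=\log p_m,\qquad q_m=\lceil a_m\rceil.$$
Let $\lambda_m,s_m,\sigma_m$ be the quantities of the node deleted from $X_m$, computed in $X_m$. Then $t=\prod_m\sigma_m$ and
$$\sigma_m\ge ms_m,\qquad \delta_m:=a_m-a_{m-1}=\log(1+s_m),\qquad \log(m+1)\le a_m\le q_m\le m.$$

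Fix a sufficiently large constant $m_0\ge16$. If $n\le m_0$, then $F(a)\le m_0!$ and Eq. (10) is trivial. Otherwise, let $r$ be the largest $m\in[m_0,n]$ such that $m=m_0$ or $p_m<(m+1)a_m^6$. Call a step $m>r$ *heavy* if $\lambda_m\ge q_m^4$, and *light* otherwise. Put $R_m=\min(m,q_m^2)$.

*Heavy steps.* We show that $\ln\sigma_m\ge\delta_m\ln R_m$, or equivalently $\sigma_m\ge(1+s_m)^{\log R_m}$.

If $s_m\le2/m$, then Eq. (9) gives
$$\log R_m\cdot\ln(1+s_m)\le\frac{4\log q_m}m\le\frac{\log\lambda_m}m\le\ln\sigma_m.$$

If $s_m>2/m$, we use the inequality $(1+s)^{\log m}\le ms$ for $s\in[2/m,1]$. Its left side is convex, so it is enough to check the endpoints. At $s=1$ it is an equality. At $s=2/m$ the left side is at most $\exp(2\log m/m)<2$, because $m\ge16$. Hence $(1+s_m)^{\log R_m}\le ms_m\le\sigma_m$.

*Light steps.* Here $p_{m-1}\ge p_m/2\ge(m+1)a_m^6/2$ and $\lambda_m<q_m^4\le16a_m^4$. So $\delta_m=O(1/(ma_m^2))$, and
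$$\delta_m\ln R_m=O\Big(\frac1{m\,a_m^{3/2}}\Big)=O\Big(\frac1{m\log^{3/2}m}\Big).$$
These terms have a bounded sum. Since every $\sigma_m$ is at least 1, we conclude that
$$\ln t\ge\sum_{m>r}\delta_m\ln R_m-O(1).\tag{11}$$

For $m>r$ and $z\in(a_{m-1},a_m]$, we have $R_m\ge\lceil z\rceil$. If moreover $\lceil z\rceil^2\le r$, then $R_m\ge\lceil z\rceil^2$. The first observation shows that the sum in Eq. (11) is at least
$$\int_{a_r}^a\ln\lceil z\rceil\,dz=\ln F(a)-\ln F(a_r).$$
If $r=m_0$, this proves Eq. (10).

*Recovering the term $\ln F(a_r)$.* Suppose that $r>m_0$. Then $a_r-6\log a_r<\log(r+1)$. For $m_0$ large enough, this implies
$$a_r\le\tfrac32\log r\qquad\text{and}\qquad\lceil2a_r\rceil^2\le r.$$

If $a\ge2a_r$, the second observation applies throughout $(a_r,2a_r]$. It adds
$$\int_{a_r}^{2a_r}\ln\lceil z\rceil\,dz\ge\ln F(a_r)$$
to our lower bound on the sum in Eq. (11), and Eq. (10) follows.

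If $a<2a_r$, then $a<3\log r$. For every $m>r$,
$$\frac{p_m/(m+1)}{p_{m-1}/m}=\frac{m(1+s_m)}{m+1}\le\frac{m+\sigma_m}{m+1}\le\sigma_m^{1/\log m}\le\sigma_m^{1/\log r}.$$
The second inequality compares an affine function of $\sigma_m\in[1,m]$ with a concave one, and it holds at both endpoints. Multiplying over $m>r$, and using the hypothesis of Eq. (10) and the definition of $r$, we get
$$a^3\le\frac{a^9}{a_r^6}\le\frac{p/(n+1)}{p_r/(r+1)}\le t^{1/\log r}.$$
Thus $t\ge a^{3\log r}\ge a^a$. Finally, write $a=j+\theta$ with $j=\lfloor a\rfloor\ge2$. Then $F(a)\le j^{j-1}(2j)^\theta\le a^a$, so $t\ge F(a)$. This proves Eq. (10) in the last case. ∎

### Proof of Corollary 1

If $n\le2^k/k^{10}$, then $n\log^9n\le2^k/k$. Theorem 3 therefore gives $p(C)\le(1+o(1))2^k$. Applying Fact B to the family of all antichains and using Eq. (2), we obtain
$$n\bar\Lambda_C\le\tfrac12\,p(C)\log p(C)\le(1+o(1))\,k2^{k-1}.$$

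For every $n>k$, the broom is a rooted tree with $k!$ orderings, $p(C)\ge2^k$ and $n\bar\Lambda_C\ge k2^{k-1}$. By Proposition 1, the number of evaluations needed to compute all ASV is $p(C)$. ∎
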